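\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,thmtools,thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\up}[1]{\lceil #1/2\rceil}
\newcommand{\dn}[1]{\lfloor #1/2\rfloor}
\newcommand{\bord}[2]{M\langle #1,#2\rangle}

\title{The cost of a prescribed elimination order\\ on matrices of low treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The determinant of an $n\times n$ matrix of bounded treewidth can be computed with $\Oh(n)$ field operations, by algorithms that choose their own elimination order. We ask how much it costs to learn the pivots of an order that is fixed in advance. More precisely, we want the leading principal minors, and we allow any algebraic algorithm to compute them. The answer depends on whether the graph of the matrix may be a \emph{comb}, that is, a path with one leaf attached to each vertex.

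We prove the following:
\begin{enumerate}[--]
\item for real symmetric matrices whose graph is a comb with an explicit order, deciding whether some leading principal minor vanishes takes $\Omega(n\log n)$ steps on randomized algebraic computation trees;
\item over every field, a straight-line program that computes these minors needs $\Omega(n\log n)$ multiplications and divisions;
\item if the graph contains no subdivision of the comb on $2\kappa$ vertices, then for every order the minors can be computed using $\Oh(\kappa^4\cdot n)$ time and field operations.
\end{enumerate}
Thus, on a class of graphs closed under topological minors, all orders can be handled with $\Oh(n)$ operations if and only if the class omits some comb. On the remaining such classes of bounded treewidth the complexity is $\Theta(n\log n)$. We also deduce that maintaining the determinant of a tridiagonal matrix takes $\Omega(\log n)$ algebraic operations per update, even when all updates are known beforehand.
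\end{abstract}

\section{Introduction}\label{sec:intro}

Treewidth is a standard way to quantify how well a sparse matrix lends itself to Gaussian elimination. A tree decomposition suggests an order in which elimination creates few new non-zero entries. The classical analysis of this order assumes that no planned pivot turns out to be zero. Fomin, Lokshtanov, Pilipczuk, Saurabh and Wrochna~\cite{FLPSW} removed the assumption. Given a decomposition of width $k$ of an $n\times n$ matrix over any field, they compute the rank and the determinant with $\Oh(k^3\cdot n)$ operations, and with $\Oh(k^2\cdot n)$ operations for path and tree-partition decompositions.

Their elimination procedure, Algorithm~1 of~\cite{FLPSW}, accepts an arbitrary order of the rows and columns. It scans the columns, pivots on the earliest available row, and reports the order in which the rows were actually used. Its running time is bounded only for the \emph{strong orderings} that are built from the decomposition. But the output makes sense for every order, and the order may be part of the question: it can record when constraints arrive, or in what sequence the variables of a Gaussian model are observed.

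Running the elimination in a bad order may create $\Omega(n^2)$ non-zero entries. This does not show that its pivots are hard to find. For instance, suppose the graph of the matrix is a star and its center comes first. Then the first step fills the whole matrix, yet all the pivots can be obtained from one running sum. This leads to the question studied here: \emph{can the pivots of a prescribed order always be found in linear time on matrices of bounded treewidth, and if not, for which sparsity patterns can they?}

\paragraph*{Our contribution.} We consider square matrices with the same order on rows and columns, and we number both according to this order. The \emph{graph} of a matrix $M$ has vertices $1,\dots,n$, and distinct $u,v$ are adjacent if $M[u,v]\neq0$ or $M[v,u]\neq0$. We say that $M$ \emph{fits} a graph $G$ on the same vertices if its graph is a subgraph of $G$. Elimination can follow the diagonal to the end exactly when all leading principal minors are non-zero, and then the pivots are the ratios of consecutive minors.

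The answer is negative already for a tree of pathwidth one. A \emph{comb} consists of a path, called the \emph{spine}, and one leaf attached to each vertex of the spine. For $n=2^{h+1}$, let $C_n$ be the comb on $n$ vertices numbered as follows. The spine comes first, from one end to the other. The leaves follow in \emph{bit-reversal order}: counting from $0$, the $i$-th leaf is attached to the spine vertex at position $\rev(i)$, the number obtained by reversing the $h$ binary digits of $i$.

\begin{restatable}{theorem}{restatedecide}\label{thm:decide}
Let $n\geq16$ be a power of $4$. Suppose a randomized algebraic computation tree over $\R$ is given a nonsingular symmetric matrix that fits $C_n$, and decides with error probability at most $1/3$ whether all its leading principal minors are non-zero. Then the tree has depth $\Omega(n\log n)$.
\end{restatable}

The bound uses no complexity assumption. The pattern and the order are fixed, so the cost does not come from sorting or from finding a decomposition. The bipartite graphs of these matrices have pathwidth at most $3$ and tree-partition width at most $2$, so they belong to the most favourable case of~\cite{FLPSW}. Nevertheless, $\Omega(n\log n)$ steps are needed just to tell whether Algorithm~1 of~\cite{FLPSW} would deviate from the given order.

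One might suspect that the difficulty is caused by degenerate inputs. For the values of the minors this is not so.

\begin{restatable}{theorem}{restatevalues}\label{thm:values}
Let $\F$ be any field and let $n\geq16$ be a power of $4$. Every straight-line program over $\F$ that computes the leading principal minors of the generic symmetric matrix fitting $C_n$ uses at least $\frac{n}{128}\log_2\frac{n}{16}$ multiplications and divisions, even if linear operations are free.
\end{restatable}

In particular, a deterministic real computation tree needs $\Omega(n\log n)$ steps to compute the pivots even if it only has to work on a non-empty open set, such as the positive definite matrices. Indeed, one of its paths is followed by a Zariski dense set of inputs. This path is a straight-line program for the pivots, and $n$ further multiplications give the minors.

Next, we show that combs are the only obstruction. Without them there is a linear-time algorithm, which is fully polynomial in the sense of~\cite{FLPSW}.

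\begin{restatable}{theorem}{restatecomb}\label{thm:comb}
Let $M$ be an $n\times n$ matrix over any field, whose graph contains no subdivision of the comb on $2\kappa$ vertices. Then all leading principal minors of $M$ can be computed deterministically using $\Oh(\kappa^4\cdot n)$ time and field operations.
\end{restatable}

The same procedure uses $\Oh(k^3\cdot n\log n)$ field operations on matrices of treewidth $k$. That bound is routine, and we include it only to show that the lower bounds are tight. Together, the results give a dichotomy.

\begin{restatable}{corollary}{restatedich}\label{cor:dichotomy}
Let $\mathcal G$ be a class of graphs closed under topological minors. Consider real $n\times n$ matrices whose graph, with an arbitrary numbering of vertices, belongs to $\mathcal G$.
\begin{enumerate}[(a)]
\item If $\mathcal G$ omits some comb, then all leading principal minors can be computed with $\Oh(n)$ operations.
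\item Otherwise, deciding whether they are all non-zero requires randomized algebraic computation trees of depth $\Omega(n\log n)$ in the worst case. If $\mathcal G$ has bounded treewidth, then $\Oh(n\log n)$ field operations suffice to compute them.
\end{enumerate}
\end{restatable}

For example, permute the rows and the columns of a band matrix in the same way. For tridiagonal matrices the problem always has linear complexity. For pentadiagonal matrices its worst-case complexity is $\Theta(n\log n)$, because combs have bandwidth two.

Finally, eliminating a leaf of a comb changes one diagonal entry of a tridiagonal matrix. Hence we also obtain a lower bound for an \emph{offline} dynamic problem.

\begin{corollary}\label{cor:offline}
Suppose we are given a real symmetric tridiagonal $N\times N$ matrix together with a list of $N$ updates, each of which decreases one diagonal entry by $1$. Deciding whether the matrix is singular at some moment requires randomized algebraic computation trees of depth $\Omega(N\log N)$ in the worst case, even if the tree may depend on the list.
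\end{corollary}

All our lower bounds concern exact algebraic computation. They do not apply to a word RAM working over a fixed finite field, or to approximate numerical methods.

\paragraph*{Related work on matrix computations.} The bounds of~\cite{FLPSW} for tree decompositions were improved to $\Oh(k^2\cdot n)$ by F\"urer, Hoppen and Trevisan~\cite{FHT}, and to $\Oh(k^{\omega-1}\cdot n)$ by Solomonik~\cite{Sol}, where $\omega>2$ is an exponent of matrix multiplication. These algorithms choose their own pivots. The pivot positions of a prescribed order form the \emph{rank profile matrix} of Dumas, Pernet and Sultan~\cite{DPS}. This matrix is the identity exactly when all leading principal minors are non-zero, so Theorem~\ref{thm:decide} is a lower bound for computing it. Kerber, Sheehy and Skraba~\cite{KSS} studied the conflict between a prescribed order and nested dissection in persistent homology, from the algorithmic side. To our knowledge, no superlinear lower bound was known for the rank profile matrix or for the leading principal minors at bounded treewidth.

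\paragraph*{Related work on dynamic problems.} Bit reversal is a familiar hard sequence. It was used by Wilber~\cite{Wil} for binary search trees and by P\u{a}tra\c{s}cu and Demaine~\cite{PD} for partial sums. Closest to Corollary~\ref{cor:offline} is the work of Alman, Wang and Yu~\cite{AWY}, who prove logarithmic cell-probe lower bounds for maintaining a product of matrices and discuss band matrices as an application. These data structure bounds concern online algorithms or a restricted set of operations. For offline orthogonal range searching, Chazelle~\cite{Cha} proved an $\Omega(n\log\log n)$ bound in a model with only additions and subtractions. Corollary~\ref{cor:offline} allows full knowledge of the future, all arithmetic operations, arbitrary real constants and randomization.

\paragraph*{Related work on algebraic lower bounds.} We rely on the degree method of Strassen~\cite{Str} and on the theorem of Baur and Strassen~\cite{BS}. The degree method gives, for instance, an $\Omega(n\log n)$ bound for the characteristic polynomial of a diagonal matrix. Our treatment of randomized trees adapts the technique that Grigoriev~\cite{Gri}, building on~\cite{GKMS}, developed for hyperplane arrangements. To apply these methods we need $\Oh(n)$ minors with $n^{\Omega(n)}$ isolated common zeros, and constructing them is the main new step. Consecutive matrices in our problem differ in one entry only, and for diagonal matrices the problem has linear complexity. We obtain the zeros by coupling the parts of the spine weakly, at $\log n$ different scales.

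\paragraph*{Outline.} Section~\ref{sec:prelims} fixes the models and collects the tools. In Section~\ref{sec:system} we construct the system with many solutions. Section~\ref{sec:lower} derives Theorems~\ref{thm:decide} and~\ref{thm:values} and Corollary~\ref{cor:offline} from it. Section~\ref{sec:algo} contains the proofs of Theorem~\ref{thm:comb} and Corollary~\ref{cor:dichotomy}. We close with open problems in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Notation.} For a set $D$ of vertices of a graph $G$, we write $G[D]$ for the induced subgraph and $N_G(D)$ for the set of vertices outside $D$ with a neighbor in $D$. A \emph{topological minor} of $G$ is a graph that has a subdivision contained in $G$. The submatrix of $M$ with rows $X$ and columns $Y$ is $M[X,Y]$. Algorithms receive a matrix as the list of its non-zero entries, and a test for zero counts as a field operation.

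\paragraph*{Computation models.} A \emph{straight-line program} starts from indeterminates and field constants, and computes rational functions by arithmetic operations. Its \emph{length} is the number of multiplications and divisions; linear combinations with constant coefficients are free.

An \emph{algebraic computation tree} over $\R$ is a finite tree in which each internal node either performs one arithmetic operation on inputs, real constants and earlier results, or branches three ways on the sign of such a value. The leaves carry the answers, and no valid input may cause a division by zero. A \emph{randomized} tree of depth $c$ is a probability distribution on trees of depth at most $c$, such that the answer on each input is a random variable.

\paragraph*{Counting solutions.} Throughout, $\K$ is a field that is complete with respect to a non-trivial absolute value. We use $\R$, $\CC$, and the field $\F((\tau))$ of Laurent series over a field $\F$. The inverse and implicit function theorems hold for analytic maps over $\K$~\cite[Part~II]{Ser}, and the zero set of a non-zero polynomial is nowhere dense. A solution of a system of $d$ rational equations in $d$ unknowns is \emph{simple} if the functions are defined there and their Jacobian matrix is nonsingular. We need the following form of Strassen's degree bound.

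\begin{lemma}\label{lem:degree}
Let $\Phi=(\varphi_1,\dots,\varphi_d)$ be rational functions in $d$ variables over $\K$. Suppose that $\varphi_1,\dots,\varphi_p$ are computed by a straight-line program of length $L$, and that the others are polynomials of degree at most $\delta$. Then for every $\lambda\in\K^d$ the system $\Phi(x)=\lambda$ has at most $2^L\delta^{d-p}$ simple solutions.
\end{lemma}
\begin{proof}
Take finitely many simple solutions. They have disjoint neighborhoods which $\Phi$ maps homeomorphically, with nonsingular Jacobian, onto one neighborhood of $\lambda$. The points at which the program divides by zero form a nowhere dense set. So after moving $\lambda$ slightly we may assume that none of our solutions is such a point.

Introduce a variable $z_i$ for the $i$-th multiplication or division, with the equation $z_i=u_iv_i$ or $z_iv_i=u_i$. Here $u_i,v_i$ are affine forms in $x$ and $z_1,\dots,z_{i-1}$. The first $p$ equations of the system become affine. The Jacobian of the new equations with respect to $z$ is triangular with non-zero diagonal, so each of our solutions lifts to a simple solution of the enlarged system. Simple solutions are isolated over the algebraic closure. By B\'ezout's inequality~\cite[Example~12.3.1]{Ful}, their number is at most the product of the degrees, which is at most $2^L\delta^{d-p}$.
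\end{proof}

\begin{theorem}[Baur and Strassen~\cite{BS}]\label{thm:bs}
If a rational function is computed by a straight-line program of length $L$, then this function and all its first partial derivatives are computed by a program of length at most $3L$.
\end{theorem}

\section{A system with many solutions}\label{sec:system}

In Section~\ref{sec:matrices} we express the minors through products of $2\times2$ matrices. In Section~\ref{sec:routings} we define and count combinatorial objects called routings. In Section~\ref{sec:solutions} we turn each routing into a common zero of the minors.

\subsection{The matrices}\label{sec:matrices}

Let $\beta_1,\beta_2,\ldots$ be non-zero elements of $\K$, to be chosen later. For $N=2^h$ and $x=(x_0,\dots,x_{N-1})$ we define a symmetric tridiagonal matrix $T_h(x)$ with diagonal $x$. Let $T_0(x)=(x_0)$. For $h\geq1$, split $x$ into halves $x',x''$, place $T_{h-1}(x')$ and $T_{h-1}(x'')$ along the diagonal, and join them by two off-diagonal entries equal to $\beta_h$. Put
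\[
M_h(x)=\begin{pmatrix}T_h(x)&\Pi\\ \Pi^{T}&I\end{pmatrix},
\]
where $\Pi$ is the permutation matrix with $\Pi[\rev(i),i]=1$ for $0\leq i<N$. The matrix $M_h(x)$ is symmetric and fits $C_{2N}$.

For $0\leq t\leq N$, let $f_h(x;t)$ be the leading principal minor of $M_h(x)$ of order $N+t$. We call $t$ the \emph{time}. Taking a Schur complement, we see that $f_h(x;t)$ is the determinant of $T_h(x)$ after the diagonal entries at positions $\rev(0),\dots,\rev(t-1)$ have been decreased by $1$. Of these positions, $\up{t}$ lie in the left half and $\dn{t}$ in the right half. Within each half they again come in bit-reversal order.

Define $2\times 2$ matrices by
\begin{equation}\label{eq:rec}
P_0(x;t)=\begin{pmatrix}x_0-t&-1\\1&0\end{pmatrix},\qquad
P_h(x;t)=P_{h-1}(x';\up{t})\begin{pmatrix}1&0\\0&\beta_h^2\end{pmatrix}P_{h-1}(x'';\dn{t}).
\end{equation}
They are invertible for all $x$, and $f_h(x;t)$ is the top left entry of $P_h(x;t)$. To see the latter, recall that the leading minors of a symmetric tridiagonal matrix satisfy $d_{j+1}=ad_j-b^2d_{j-1}$, where $a$ and $b$ are the new diagonal and off-diagonal entries. Equivalently,
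\begin{equation}\label{eq:transfer}
(d_{j+1},\,-d_j)=(d_j,\,-d_{j-1})\begin{pmatrix}1&0\\0&b^2\end{pmatrix}\begin{pmatrix}a&-1\\1&0\end{pmatrix}.
\end{equation}

The case $h=1$ shows where the solutions will come from. The equations for times $0$ and $2$ read $x_0x_1=\beta_1^2$ and $(x_0-1)(x_1-1)=\beta_1^2$. For small $\beta_1$ they have one solution near $(0,1)$ and one near $(1,0)$. In each solution, one equation is essentially satisfied by the left half of the matrix and the other by the right half. We will make such choices for many times and at many levels of the recursion.

\subsection{Routings}\label{sec:routings}

For a set $A$ of integers, write $\up{A}=\{\up{t}:t\in A\}$ and $\dn{A}=\{\dn{t}:t\in A\}$.

\begin{definition}
Let $S\subseteq\{0,\dots,2^h\}$. For $h=0$, the set $S$ has one \emph{routing} if $|S|\leq1$, and none otherwise. For $h\geq1$, it has no routing if it contains two consecutive integers. Otherwise, a \emph{routing of $S$ at height $h$} consists of an ordered partition $S=A\uplus B$, a routing of $\up{A}$ at height $h-1$, and a routing of $\dn{B}$ at height $h-1$. The parts may be empty.
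\end{definition}

We think of $A$ as sent to the left half of the positions $0,\dots,2^h-1$, and of $B$ as sent to the right half. Both rounding maps are injective on a set without consecutive integers. Hence a routing $\rho$ sends the elements of $S$ to $|S|$ distinct positions. We denote the set of these positions by $J(\rho)$.

\begin{lemma}\label{lem:count}
Let $q$ be a power of $4$ and $2^h=8q$. The set $\{8i+4:0\leq i<q\}$ has at least $q^{q/8}$ routings $\rho$ at height $h$ with $J(\rho)=\{8i:0\leq i<q\}$.
\end{lemma}
\begin{proof}
Call a set $S=\{t_0,\dots,t_{q-1}\}$ \emph{spread} if $8i\leq t_i\leq8i+8$ and $t_{i+1}-t_i\geq4$ for all $i$. We prove the bound for every spread set, by induction on $q$. For $q=1$, send the only element to the left three times.

Let $q\geq4$. For each $0\leq i<q/4$, choose one of the two orderings $(u_i,v_i)$ of $\{t_{4i+1},t_{4i+2}\}$. This divides $S$ into four classes
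\[
S_1=\{t_{4i}\}_i,\qquad S_2=\{u_i\}_i,\qquad S_3=\{v_i\}_i,\qquad S_4=\{t_{4i+3}\}_i.
\]
Send $S_1\cup S_2$ to the left and $S_3\cup S_4$ to the right. After rounding, distinct elements on one side differ by at least $2$. So we may continue, and we send $S_j$ to the $j$-th quarter of the positions.

In these two steps each class is transformed by a map $t\mapsto\lfloor(t+c)/4\rfloor$, where $c\in\{0,1,2,3\}$ depends only on the class. The $i$-th element of a class lies in $[32i,32i+32]$, so its image lies in $[8i,8i+8]$. More precisely, this element minus $32i$ lies in $[0,8]$ for $S_1$, in $[8,24]$ for $S_2$ and $S_3$, and in $[24,32]$ for $S_4$. Thus consecutive elements of a class differ by at least $16$, and their images differ by at least $4$. All four images are therefore spread sets of size $q/4$. Different choices give different routings, so by induction their number is at least
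\[
2^{q/4}\cdot\big((q/4)^{q/32}\big)^4=q^{q/8}.\qedhere
\]
\end{proof}

\subsection{From routings to solutions}\label{sec:solutions}

If $\beta_h$ were zero, then $f_h(x;t)$ would be the product of the determinants of the two halves, and solutions for the halves would combine freely. However, each half changes only at every second step. A zero of one half would thus give two consecutive zeros of $f_h$, then four at the next level, and so on. We show that a small non-zero $\beta_h$ keeps the intended zero and removes its twin. Condition~(iv) below is the invariant that makes this possible. Fix any $\gamma\in\K\setminus\{0,1\}$.

\begin{lemma}\label{lem:solutions}
One can choose non-zero $\beta_1,\beta_2,\ldots\in\K$ and assign to every routing $\rho$, of any set $S$ at any height $h$, a point $x=x(\rho)\in\K^{2^h}$ so that the following holds:
\begin{enumerate}[(i)]
\item $x_j=\gamma$ for all $j\notin J(\rho)$;
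\item $f_h(x;t)=0$ if and only if $t\in S$;
\item the matrix $\big(\partial f_h(x;t)/\partial x_j\big)_{t\in S,\,j\in J(\rho)}$ is nonsingular;
\item for $0\leq t<2^h$, the first rows of $P_h(x;t)$ and $P_h(x;t+1)$ are linearly independent, and so are their first columns;
\item distinct routings of $S$ receive distinct points.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$, and choose $\beta_h$ in the $h$-th step. For $h=0$, take $x_0=\gamma$ if $S=\emptyset$, and $x_0=s$ if $S=\{s\}$. All the conditions are immediate from~\eqref{eq:rec}.

Let $h\geq1$. Write $\varepsilon=\beta_h^2$, treated for now as a variable, and $E=\mathrm{diag}(1,\varepsilon)$. Put $L_t=P_{h-1}(x';\up{t})$ and $R_t=P_{h-1}(x'';\dn{t})$, and let $\ell_t$ and $r_t$ be their top left entries. With $e=(1,0)^T$ we have
\[
f_h(x;t)=e^TL_tER_te=\ell_tr_t+\varepsilon\cdot L_t[1,2]\cdot R_t[2,1].
\]
Let $\rho$ consist of the partition $S=A\uplus B$ and the routings $\rho',\rho''$. Consider the point $y=(x(\rho'),x(\rho''))$. By~(ii), at this point $\ell_t=0$ exactly when $\up{t}\in\up{A}$, and $r_t=0$ exactly when $\dn{t}\in\dn{B}$. Since $S$ has no consecutive integers, we get $\ell_t=0\neq r_t$ for $t\in A$, and $r_t=0\neq\ell_t$ for $t\in B$.

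So for $\varepsilon=0$ the point $y$ solves the equations $f_h(x;t)=0$, $t\in S$. Their Jacobian in the variables of $J(\rho)$ is block diagonal at $y$. Its blocks are the Jacobians for $\rho'$ and $\rho''$, with rows multiplied by non-zero numbers, and hence it is nonsingular. The implicit function theorem gives, for small $\varepsilon$, a solution $x^\varepsilon$ that tends to $y$ as $\varepsilon\to0$ and agrees with $y$ outside $J(\rho)$. We show that the points $x^\varepsilon$ satisfy all the conditions for every sufficiently small $\varepsilon\neq0$. There are finitely many routings at height $h$, so one $\beta_h$ then serves for all of them.

Condition~(i) is clear, and (iii) holds by continuity. For~(v), note that $y$ determines $\up{A}$ and $\dn{B}$ by~(ii). Given $S$, it therefore determines $A$ and $B$, and then $\rho'$ and $\rho''$ by~(v). So distinct routings have distinct points $y$, and their points $x^\varepsilon$ remain distinct.

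From now on, all matrices are evaluated at $x^\varepsilon$. By continuity, condition~(iv) still holds for each of the two halves.

\begin{claim}\label{cl:twin}
Suppose that $s\in B$, $t\neq s$ and $\dn{t}=\dn{s}$; or that $s\in A$, $t\neq s$ and $\up{t}=\up{s}$. Then $f_h(x^\varepsilon;t)\neq0$.
\end{claim}
\begin{proof}
In the first case $R_s=R_t$, while $\up{s}$ and $\up{t}$ are consecutive. By~(iv) for the left half, the rows $e^TL_s$ and $e^TL_t$ are independent. The vector $w=ER_se$ is non-zero because $\varepsilon\neq0$, so these rows cannot both annihilate it. As $e^TL_sw=f_h(x^\varepsilon;s)=0$, we get $f_h(x^\varepsilon;t)=e^TL_tw\neq0$. In the second case $L_s=L_t$, and the same reasoning applies to the non-zero row $e^TL_sE$ and the independent columns $R_se$, $R_te$.
\end{proof}

To prove~(ii), let $t\notin S$. If $\ell_tr_t\neq0$ at $y$, then $f_h(x^\varepsilon;t)\neq0$ by continuity. Otherwise Claim~\ref{cl:twin} applies.

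It remains to prove~(iv). Consider the first columns $L_tER_te$ and $L_{t+1}ER_{t+1}e$. Both are non-zero. There are three cases.
\begin{itemize}
\item Suppose $t$ is odd. Then $L_tE=L_{t+1}E$ is invertible, and we use~(iv) for the right half.
\item Suppose $t$ is even and $r_t\neq0$ at $y$. Then $R_t=R_{t+1}$. As $\varepsilon\to0$, the two columns tend to the values of $r_tL_te$ and $r_tL_{t+1}e$ at $y$. These are independent by~(iv) for the left half.
\item Suppose $t$ is even and $r_t=0$ at $y$. Then one of $t,t+1$ belongs to $B$. The first entry of its column is zero, while by Claim~\ref{cl:twin} the first entry of the other column is not. So the columns are independent.
\end{itemize}
For the first rows, exchange left with right, even with odd, $r_t$ with $\ell_t$, and $B$ with $A$.
\end{proof}

We now gather what the lower bounds need.

\begin{corollary}\label{cor:system}
Let $q$ be a power of $4$ and $n=16q$. There is a symmetric matrix $M(z)$ fitting $C_n$, in which $q$ diagonal entries are distinct variables $z_1,\dots,z_q$ and all other entries are constants from $\K$, with the following properties.
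\begin{enumerate}[(a)]
\item Some $q$ leading principal minors $f_1,\dots,f_q$, of orders larger than $n/2$, have a set $V$ of at least $q^{q/8}$ simple common zeros. At each point of $V$ the matrix is nonsingular.
\item Every leading principal minor is a non-zero polynomial of degree at most $q$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $M_h(x)$ with $2^h=8q$. Keep $x_0,x_8,x_{16},\ldots$ as variables and set the other $x_j$ to $\gamma$. Part~(a) follows from Lemmas~\ref{lem:count} and~\ref{lem:solutions}; nonsingularity is condition~(ii) for $t=2^h$. The degree bound in~(b) is clear. By~\eqref{eq:transfer}, each leading principal minor equals $(x_0-c,\,-1)\cdot w$, where $c\in\{0,1\}$ and $w$ is the first column of a product of invertible matrices not involving $x_0$. As $w\neq0$, this polynomial is non-zero.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\paragraph*{Computing the minors.} The bound for straight-line programs is now immediate.

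\restatevalues*
\begin{proof}
Regard the program, of length $L$, as a program over $\K=\F((\tau))$, and apply Corollary~\ref{cor:system} with $q=n/16$. Consider the system which sets the $q$ chosen minors to zero and sets every entry other than $z_1,\dots,z_q$ to its constant value. It has at least $q^{q/8}$ simple solutions, and the program computes all its left-hand sides. Lemma~\ref{lem:degree} gives $2^L\geq q^{q/8}$.
\end{proof}

\paragraph*{Detecting a zero pivot.} A computation tree need not compute any minor. Following Grigoriev~\cite{Gri}, we show that the product of the polynomials tested on one of its paths is highly singular at many points of $V$, and we apply the degree bound to the derivatives of this product. In the rest of the section we use Corollary~\ref{cor:system} with $\K=\R$.

For a non-zero polynomial $g$ and a point $a$, let $g_a(\xi)$ be the non-zero homogeneous part of lowest degree of $g(a+\xi)$. Define the \emph{rank of $g$ at $a$} as the rank, over the field of rational functions in $\xi$, of the Hessian matrix of $\log g_a$. This is the Jacobian matrix of the functions $\partial_ig_a/g_a$.

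\begin{lemma}\label{lem:singular}
Suppose that a non-zero polynomial $g(z_1,\dots,z_q)$ is computed by a straight-line program of length $L$, and has rank at least $p$ at every point of a set $V'\subseteq V$. Then $|V'|\leq2^{3L+3q}\cdot q^{q-p}$.
\end{lemma}
\begin{proof}
We work over $\CC$. For $a\in V'$, let $f_{k,a}(\xi)$ be the linear part of $f_k(a+\xi)$. Since $a$ is a simple zero, these $q$ linear forms are independent. Choose a set $I$ of $p$ indices such that the functions $\partial_ig_a/g_a$, $i\in I$, have independent differentials at some point. Complete these differentials to a basis using forms $f_{k,a}$, with $k$ in a set $K$ of size $q-p$. Then the Jacobian determinant of the rational map
\[
\Psi_a=\big((\partial_ig_a/g_a)_{i\in I},\ (f_{k,a})_{k\in K}\big)
\]
is not identically zero. The same pair $(I,K)$ is chosen for all points of some set $V''\subseteq V'$ with $|V''|\geq|V'|/4^q$.

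Restrict $\Psi_a$ to the Zariski open set where $g_a$ and this determinant are non-zero. The image of the restriction contains a non-empty Zariski open subset of $\CC^q$. Hence there is one $\lambda\in\CC^q$ such that, for every $a\in V''$, the system $\Psi_a(\xi)=\lambda$ has a simple solution $\xi_a$ with $g_a(\xi_a)\neq0$. Now consider the map
\[
(s,\xi)\ \longmapsto\ \Big(\big(s\cdot(\partial_ig/g)(a+s\xi)\big)_{i\in I},\ \big(f_k(a+s\xi)/s\big)_{k\in K}\Big).
\]
It extends analytically to a neighborhood of $(0,\xi_a)$, and it equals $\Psi_a$ for $s=0$. By the implicit function theorem, for every sufficiently small $s\neq0$ the system
\[
\big((s\cdot\partial_ig/g)_{i\in I},\ (f_k/s)_{k\in K}\big)=\lambda
\]
has a simple solution at distance $\Oh(|s|)$ from each $a\in V''$. This system does not depend on $a$, so for small $s$ it has at least $|V''|$ simple solutions. By Theorem~\ref{thm:bs}, its first $p$ functions are computed by a program of length at most $3L+q$. The others have degree at most $q$. Lemma~\ref{lem:degree} gives $|V''|\leq2^{3L+q}\cdot q^{q-p}$.
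\end{proof}

\restatedecide*
\begin{proof}
Let $q=n/16$; we may assume $q\geq16$. We run the tree on the matrices $M(z)$. Remove divisions by storing each value as a numerator and a denominator, and testing the sign of their product. Reduce the error probability to $1/64$ by a majority vote over a constant number of runs. Both steps increase the depth by a constant factor. Let $c\geq1$ be the resulting depth. Every test is now a polynomial in $z$, and the product of the tests on a path has degree at most $\Delta=c\cdot2^c$.

Near each $a\in V$, the functions $y_i=f_i(z)$ are analytic coordinates. So every non-zero polynomial in $z$ is a non-zero convergent power series in $y$. Fix weights $w_1,\dots,w_q\in(1,1+1/\Delta)$ that are linearly independent over $\mathbb Q$, and give the monomial $y^m=\prod_iy_i^{m_i}$ the weight $\sum_iw_im_i$. Every non-zero series has a unique monomial of least weight, which we call \emph{dominant}. The dominant monomial of a product is the product of the dominant monomials.

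For small $s>0$, let $a(s)$ be the point near $a$ with coordinates $y=(s^{w_1},\dots,s^{w_q})$. Let $a^i(s)$ be obtained from it by setting $y_i$ to $0$. As $s\to0$, the value of a non-zero polynomial at $a(s)$ is asymptotic to its dominant term, and so it eventually has a constant non-zero sign. By Corollary~\ref{cor:system}, for small $s$ all these points give nonsingular matrices. The correct answer is ``yes'' at $a(s)$ and ``no'' at $a^i(s)$.

\begin{claim}\label{cl:path}
There are a non-zero polynomial $g$ of degree at most $\Delta$, computed by a program of length at most $c$, and a set $V'\subseteq V$ with $|V'|\geq|V|/(2\cdot3^c)$, such that at each $a\in V'$ the dominant monomial of $g$ involves at least $15q/16$ of the variables $y_i$.
\end{claim}
\begin{proof}
Call a pair $(a,i)$ \emph{bad} for a deterministic tree if, for all sufficiently large integers $j$, the tree errs on $a(1/j)$ or on $a^i(1/j)$. For each large $j$ such an error has probability at most $1/32$. By Fatou's lemma, each pair is bad with probability at most $1/32$. Fix a tree with at most $q|V|/32$ bad pairs. Then at least half of the points $a\in V$ belong to at most $q/16$ bad pairs each.

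For each $a$, the tree follows one and the same path on $a(s)$ for all small $s$. It has at most $3^c$ paths. So among the points just selected there is a set $V'$ of size at least $|V|/(2\cdot3^c)$ with a common path. Let $g$ be the product of the non-zero polynomials tested on this path. Computing $g$ takes at most one multiplication for each node of the path.

Let $a\in V'$, and suppose that $y_i$ does not occur in the dominant monomial of $g$. Then it occurs in the dominant monomial of no test on the path. Setting $y_i=0$ therefore preserves the dominant term of every test. For small $s$, the tree follows the same path on $a^i(s)$ as on $a(s)$, and errs on one of them. So $(a,i)$ is bad, which happens for at most $q/16$ indices $i$.
\end{proof}

\begin{claim}\label{cl:rank}
The polynomial $g$ has rank at least $15q/16$ at every $a\in V'$.
\end{claim}
\begin{proof}
Let $H(y)$ be the homogeneous part of lowest degree of $g$ in the coordinates $y$. Then $g_a(\xi)=H(f_{1,a}(\xi),\dots,f_{q,a}(\xi))$, so $H$ and $g_a$ differ by an invertible linear substitution. It suffices to bound the rank of the Hessian of $\log H$.

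Let $d\leq\Delta$ be the degree of $H$. Monomials of degree $d$ have weight less than $d+1$, and monomials of larger degree have weight more than $d+1$. Hence the dominant monomial $y^m$ of $g$ is also the dominant monomial of $H$. Along $y=(s^{w_1},\dots,s^{w_q})$ with $s\to0$, we thus have
\[
y_iy_j\,\partial_i\partial_j\log H=\frac{y_iy_j\,\partial_i\partial_jH}{H}-\frac{y_i\partial_iH}{H}\cdot\frac{y_j\partial_jH}{H}\ \longrightarrow\ \begin{cases}-m_i&\text{if }i=j,\\0&\text{if }i\neq j.\end{cases}
\]
So the rank is at least the number of non-zero exponents $m_i$.
\end{proof}

Lemma~\ref{lem:singular} now gives
\[
\frac{q^{q/8}}{2\cdot3^c}\leq|V'|\leq2^{3c+3q}\cdot q^{q/16}.
\]
Therefore $5c\geq\frac{q}{16}\log_2q-3q-1$, and $c=\Omega(n\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:offline}]
Let $N=8q$, and update the matrix $T_h(x)$ at positions $\rev(0),\dots,\rev(N-1)$. After $t$ updates its determinant is $f_h(x;t)$. It is never singular on the inputs $a(s)$, and it is singular at some moment on the inputs $a^i(s)$. The preceding proof uses no other inputs, so it applies unchanged. For other values of $N$, pad the matrix with isolated diagonal entries equal to $2$, each updated once.
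\end{proof}

\section{Algorithms}\label{sec:algo}

This section proves Theorem~\ref{thm:comb}. We insert the vertices in the prescribed order and maintain the determinant along a recursive partition of the graph. The partition may stop as soon as it reaches a path, as in the elimination distance of Bulian and Dawar~\cite{BD}.

\begin{definition}
A \emph{dissection} of a graph $G$ is a rooted tree whose nodes are sets of vertices, with root $V(G)$. Each node $D$ is of one of two kinds. A \emph{path node} has no children, and $G[D]$ is a path; we then put $X_D=\emptyset$. A \emph{separator node} comes with a set $X_D\subseteq D$, and its children are the connected components of $G[D]-X_D$. The \emph{width} of the dissection is the maximum of $|N_G(D)\cup X_D|$ over its nodes.
\end{definition}

\paragraph*{Maintaining the determinant.} We use Schur complements with postponed pivots, a standard device in sparse elimination; see e.g.~\cite{FHT,Sol}.

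\begin{lemma}\label{lem:dynamic}
Given an $n\times n$ matrix $M$ over any field and a dissection of its graph with at most $d$ levels and width at most $w$, where $w\geq1$, one can compute all leading principal minors using $\Oh(dw^3\cdot n)$ time and field operations.
\end{lemma}
\begin{proof}
Let $G$ be the graph of $M$. For disjoint sets of vertices $X$ and $B$, let $\bord{X}{B}$ be the matrix $M[X\cup B,X\cup B]$ with its $B\times B$ block replaced by zero. An \emph{$X$-operation} adds a multiple of a row of $X$ to another row, or a multiple of a column of $X$ to another column. With such operations we can make the $X\times X$ block diagonal, and then clear the rows and columns of its non-zero entries. This brings $\bord{X}{B}$ to the form
\[
\begin{pmatrix}\Lambda&0&0\\0&0&P\\0&Q&R\end{pmatrix},
\]
with blocks indexed by $X\setminus Z$, $Z$ and $B$ for some $Z\subseteq X$, and with $\Lambda$ diagonal and nonsingular.

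A \emph{summary} of $(X,B)$ is either a tuple $(\det\Lambda,Z,P,Q,R)$ arising in this way with $|Z|\leq|B|$, or the symbol $\bot$. The symbol $\bot$ is allowed only if the rows of $M[X,X\cup B]$ are linearly dependent. They are dependent whenever $|Z|>|B|$, so a summary always exists. A summary of $(X,\emptyset)$ gives $\det M[X,X]$: it is $0$ for $\bot$, and $\det\Lambda$ otherwise. We use three operations on summaries. Each takes $\Oh(w^3)$ time when the sets $B$ and $Y$ below have size $\Oh(w)$.
\begin{itemize}
\item \emph{Changing $B$.} To remove a vertex from $B$, delete its row and column, and return $\bot$ if now $|Z|>|B|$. To add a vertex with no neighbor in $X$, add a zero row and column. The symbol $\bot$ stays valid in both cases.
\item \emph{Absorbing.} From a summary of $(X,Y\cup B)$ we compute one of $(X\cup Y,B)$. Again $\bot$ stays valid. Otherwise, note that $\bord{X\cup Y}{B}=\bord{X}{Y\cup B}+\bord{Y}{B}$, and that $X$-operations do not affect the second summand. So we add this summand to $R$ and continue the elimination with $(Z\cup Y)$-operations.
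\item \emph{Taking unions.} Let $X_1,\dots,X_r$ be disjoint and pairwise non-adjacent. Then $\bord{\bigcup_iX_i}{B}=\sum_i\bord{X_i}{B}$, and $X_i$-operations affect only the $i$-th summand. So a summary of the union is obtained by multiplying the values $\det\Lambda$, adding the blocks $R$, and concatenating $Z$, $P$ and $Q$. We return $\bot$ if some summary is $\bot$, or if the sets $Z$ have total size more than $|B|$.
\end{itemize}
To make the cost of a union independent of $r$, we store the family of summaries as follows. For the members other than $\bot$ with $Z=\emptyset$, we keep the product of the values $\det\Lambda$ and the sum of the blocks $R$. Such a member can be deleted by a division and a subtraction. All other members are kept in a linked list. If the list has more than $|B|$ elements, the union is $\bot$; otherwise we read the list. Thus insertions, deletions and unions all take $\Oh(w^3)$ time.

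We now make the vertices $1,2,\dots,n$ \emph{present} one by one. For every node $D$ we maintain a summary of $(D^*,N_G(D))$, where $D^*$ is the set of present vertices of $D$. The summary at the root gives the current leading principal minor. When a vertex $v$ appears, we update the at most $d$ nodes containing it, from the bottom up.

A separator node $D$ stores the family of the summaries of its children, with $B$ enlarged to $N_G(D)\cup X_D$. At most one of them has changed. We replace it, take the union, remove the absent vertices of $X_D$ from $B$, and absorb the present ones.

In a path node $D$, the present vertices form maximal subpaths, which we call \emph{segments}. For each segment we keep a summary in which $B$ consists of $N_G(D)$ and the at most two neighbors of the segment on the path. It is accessible from both ends of the segment. When $v$ appears, we bring the summaries of the at most two adjacent segments to a common $B$, which contains $v$ and the neighbors of the new segment on the path. We take their union and absorb $v$. The node also stores the family of the summaries of all segments, with $B$ reduced to $N_G(D)$. At most two deletions, one insertion and one union then give its new summary.

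Each vertex thus costs $\Oh(dw^3)$. Initially all families are empty, and setting them up, along with the blocks $\bord{X_D}{N_G(D)}$, takes $\Oh(dw^2\cdot n)$ time.
\end{proof}

\paragraph*{Finding a dissection.} Without long combs, a shallow dissection can be found greedily.

\begin{lemma}\label{lem:structure}
If an $n$-vertex graph $G$ contains no subdivision of the comb on $2\kappa$ vertices, then a dissection of $G$ with at most $\kappa+2$ levels and width at most $4\kappa$ can be found in $\Oh(\kappa^2\cdot n)$ time.
\end{lemma}
\begin{proof}
The root is a separator node with an empty separator. Its children, at depth $1$, are the components of $G$, and in each we pick an arbitrary \emph{entry} vertex. Consider a connected node $D$ with entry $r$.

If $G[D]$ is a path, then $D$ is a path node. If it is a cycle, put $X_D=\{r\}$ and call the only child, a path node, \emph{exceptional}. Otherwise let $Q$ be a shortest path in $G[D]$ from $r$ to a vertex of degree at least $3$ in $G[D]$. Call this vertex $x$; possibly $x=r$. It has two neighbors $y,z$ in $D$ outside $Q$. Put $X_D=\{r,x,y,z\}$. The internal vertices of $Q$, if any, have degree $2$ in $G[D]$. They therefore form one child, a path node, which we also call exceptional. For every other child $D'$, choose an edge $ur'$ with $u\in X_D$ and $r'\in D'$, and let $r'$ be its entry.

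By a \emph{path with $j$ teeth} we mean a path together with $j$ disjoint edges, each having exactly one end on the path. We claim that for each non-exceptional node $D$ at depth $i\geq1$ there is a path with $i-1$ teeth which ends at the entry $r$, has no tooth at $r$, and uses no vertex of $D$ other than $r$, not even in a tooth. This is trivial for $i=1$. To pass to a child $D'$, proceed as follows.
\begin{itemize}
\item If $u=r\neq x$, use the first edge of $Q$ as a tooth and continue the path from $r$ to $r'$.
\item If $u=x$, continue along $Q$ and then to $r'$, with the tooth $xy$.
\item If $u=y$, continue along $Q$, then to $y$ and to $r'$, with the tooth $xz$. The case $u=z$ is symmetric.
\end{itemize}
In each case $r'$ is the only vertex of $D'$ that is used, which proves the claim.

A path with $\kappa$ teeth contains a subdivision of the comb on $2\kappa$ vertices. Hence non-exceptional nodes have depth at most $\kappa$, and all nodes have depth at most $\kappa+1$. The set $N_G(D)\cup X_D$ is contained in the union of the separators of $D$ and its ancestors, so the width is at most $4\kappa$. It also follows that $G$ has $\Oh(\kappa n)$ edges. Each level is built by breadth-first search in time linear in the size of $G$.
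\end{proof}

Lemmas~\ref{lem:dynamic} and~\ref{lem:structure} together prove the theorem.

\restatecomb*

For graphs of bounded treewidth we use the usual recursion on balanced separators.

\begin{lemma}\label{lem:tw}
If the graph of an $n\times n$ matrix has treewidth at most $k$, where $k\geq1$, then its leading principal minors can be computed with $\Oh(k^3\cdot n\log n)$ field operations.
\end{lemma}
\begin{proof}
Let $G$ be the graph. For every set of vertices $W$ there is a set $Y$ of at most $k+1$ vertices such that each component of $G-Y$ contains at most $|W|/2$ vertices of $W$~\cite[Lemma~7.19]{Cyg}. Let one-vertex nodes be path nodes. For a larger node $D$, take such sets $Y_1$ for $W=D$ and $Y_2$ for $W=N_G(D)$, and put $X_D=(Y_1\cup Y_2)\cap D$. Every child $D'$ satisfies $|D'|\leq|D|/2$. The neighbors of $D'$ outside $Y_1\cup Y_2$ lie in $N_G(D)$ and in a single component of $G-Y_2$. So $|N_G(D')|\leq2(k+1)+|N_G(D)|/2$, which by induction is at most $4(k+1)$. The dissection has $\Oh(\log n)$ levels and width at most $6(k+1)$, and Lemma~\ref{lem:dynamic} applies.
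\end{proof}

\restatedich*
\begin{proof}
If $\mathcal G$ omits a comb, then no member of $\mathcal G$ contains a subdivision of it, and Theorem~\ref{thm:comb} applies. Otherwise $\mathcal G$ contains all subgraphs of combs. Let $n'$ be the largest power of $4$ not exceeding $n$. Pad the matrices of Theorem~\ref{thm:decide} of order $n'$ with an identity block; their graphs are still subgraphs of a comb. This gives the lower bound. The upper bound is Lemma~\ref{lem:tw}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that linear-time elimination on matrices of bounded treewidth depends on the freedom to choose the order. When the order is prescribed, finding its pivots by any algebraic method costs a factor $\Theta(\log n)$ more in the worst case. Among such classes closed under topological minors, the factor disappears exactly for those that omit a comb.

Our lower bounds use one particular order, in which the two halves of each part of the spine alternate perfectly. Claim~\ref{cl:twin} depends on this, and we do not know how to handle long runs of updates in one half. Wilber's alternation bound~\cite{Wil} measures such alternation for arbitrary sequences.

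\smallskip
\noindent\textbf{Q1.} Suppose the spine of a comb comes first and its leaves come in an arbitrary order. Is Wilber's alternation bound for this order, up to a constant factor, a lower bound on the length of every straight-line program for the leading principal minors?
\smallskip

Corollary~\ref{cor:dichotomy} assumes the same order on rows and columns. The procedure of~\cite{FLPSW} allows two independent orders, and its natural setting is the bipartite graph of the matrix. Our lower bounds apply there as well, but Theorem~\ref{thm:comb} does not classify the easy cases.

\smallskip
\noindent\textbf{Q2.} For which classes of bipartite graphs can the rank profile matrix be found with $\Oh(n)$ field operations, for all orders of the rows and of the columns?
\smallskip

Finally, our bounds match only when the width is constant.

\smallskip
\noindent\textbf{Q3.} Does computing the rank profile matrix at treewidth $k$ require $\Omega(k\cdot n\log(n/k))$ operations?

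\end{document}
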